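# On the Cycling Theorem for Accelerated Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classical theorems describe the Perceptron. Novikoff's theorem bounds its number of updates, and the cycling theorem keeps its weights bounded on every finite data set. Neither restricts the step size. Accelerated Perceptrons improve on the first theorem, but their analysis needs a step small enough for the regrets of two players to cancel. We ask whether the second theorem survives acceleration, and prove that it does. As a result: a) the smooth Perceptron and its momentum and Nesterov variants maximize the margin at rate $O(1/t^2)$ on every separable data set and for *every* step size, even an infinite one, where regret bounds give only $O(1/t)$; b) the optimistic Frank–Wolfe algorithm has duality gap $O(1/t^2)$ on every polytope, for smooth objectives with a positive definite Hessian at the solution; c) Nesterov's method keeps the logistic loss bounded for every constant step size. As in the classical theorem, the constants depend on the data. Optimism is essential: without it, the margin gap can be of order $1/t$ on three points in the plane.

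## 1 Introduction

We study linear classification on a finite training set. If the $n$ examples lie in the unit ball and are separable with margin $\gamma$, the Perceptron stops after at most $1/\gamma^2$ updates (Novikoff, 1962). Accelerated variants need only $O(\sqrt{\log n}/\gamma)$ iterations (Soheili and Peña, 2012; Ji et al., 2021; Wang et al., 2022). Wang et al. (2022) explained them as a game between a player who chooses classifiers and a player who chooses distributions over the examples, with the first mover playing optimistically. They deduced that the normalized margin approaches $\gamma$ at rate $O(1/t^2)$.

The Perceptron has a second classical guarantee. On any finite data set, separable or not, its weights stay bounded (Minsky and Papert, 1969; Block and Levin, 1970). This *cycling theorem* uses no smoothness. It says that the updates cancel over time, although consecutive updates may be unrelated.

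The analysis of accelerated Perceptrons has no such mechanism. It charges each change of distribution to a negative term supplied by the entropy regularizer. For large step sizes this term is too small, and at step size $\infty$, where each round can use a single worst example, it vanishes. The bound then degrades to $O(1/t)$. Since the momentum coefficient tends to one, the errors could plausibly accumulate. This leads to our question: *is there a cycling theorem for accelerated Perceptrons?*

**Theorem 1 (informal).** *Fix any finite data set and any step size in $(0,\infty]$. The smooth Perceptron, the momentum method of Ji et al. (2021) and Nesterov's accelerated gradient method (NAG), in the forms given by Wang et al. (2022), behave as follows. If the data are separable, they maximize the margin at rate $O(1/t^2)$. If the origin is interior to the convex hull of the signed examples, their accumulated weights stay bounded. Both statements fail when optimism is removed.*

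We need no assumption on the support vectors or on how ties are broken. The same theorem has consequences outside the Euclidean Perceptron.

- *Projection-free optimization.* At step size $\infty$, one of the dynamics is the optimistic Frank–Wolfe algorithm of Martínez-Rubio and Pokutta (2025). They proved an $O(1/t)$ bound and observed faster convergence on polytopes. We prove an $O(1/t^2)$ duality gap on every polytope, under a curvature condition on the objective.
- *$p$-norm margins.* The $O(1/t^2)$ rate holds for every step size whenever the optimal classifier has no zero coordinate.
- *Logistic regression.* Textbook NAG keeps the logistic loss bounded for every constant step size.

The constants depend on the data, as they must, and we do not make them explicit. Our results concern the behavior of these algorithms on each instance. They do not improve the worst-case complexity of linear separation.

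## 2 Related Work

**Accelerated Perceptrons.** We use the game formulation of Wang et al. (2022), which Wang et al. (2023) extend to other norms. Sakabe (2026) studies NAG on general smooth convex functions that are unbounded below. These analyses tie the step size to a smoothness constant. Worst-case complexity in matrix–vector products is a separate question, settled up to logarithms for deterministic methods by Kornowski and Shamir (2024) and Karmarkar et al. (2026).

**Large step sizes.** Gradient descent on separable logistic regression maximizes the margin for every constant step (Wu et al., 2023), and it becomes a batch Perceptron as the step grows (Tyurin, 2024). Zhang et al. (2025) analyze large normalized steps, and leave open whether the momentum method of Ji et al. can use them. Theorem 3 answers this for the margin.

**Cycling and stability.** The cycling theorem underlies the $O(1/t)$ error of herding (Gelfand et al., 2010). In one dimension and at step size $\infty$, our recursion is a second-order sigma–delta modulator with vanishing friction. Stability of such scalar modulators is classical (Hein and Zakhor, 1993; Yılmaz, 2002; Daubechies and DeVore, 2003). We treat arbitrary finite sets of vectors.

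Our induction borrows a dichotomy from Robinson's (1951) analysis of fictitious play: in a time window, either some strategy is absent, or all strategies appear and their scores are close. Lazarsfeld et al. (2025) prove constant regret for optimistic fictitious play in $2\times2$ games with a unique interior equilibrium, and show that alternation is no substitute for optimism. Our dynamics are different, but show the same contrast.

**Frank–Wolfe methods.** With predetermined steps, the ordinary Frank–Wolfe algorithm has objective error $O(1/t^2)$ on polytopes under conditions on the optimal face (Bach, 2021; Wirth et al., 2023). Our result for the optimistic algorithm has no such condition and also bounds the duality gap. Methods that maintain an active set can converge linearly (Lacoste-Julien and Jaggi, 2015).

## 3 Preliminaries

**Notation.** Let $a_1,\dots,a_n\in\mathbb R^d$ be the feature vectors multiplied by their labels. Let $A$ be the matrix with these rows, and $P$ their convex hull. The Euclidean norm is $\|\cdot\|$, and the normalized margin is $\bar\gamma(w)=\min_i\langle a_i,w\rangle/\|w\|$. The data are separable when $0\notin P$, and the maximal margin is then $\gamma=\min_{x\in P}\|x\|$.

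Constants in $O(\cdot)$ may depend on the data, the objective, the parameters of the algorithm and its initial state. They do not depend on time or on tie-breaking.

**The game.** For a convex function $\varphi$ with conjugate $\varphi^*$, consider
$$\max_{w\in\mathbb R^d}\ \min_{p\in\Delta^n}\ p^\top Aw-\varphi^*(w),$$
where $\Delta^n$ is the simplex. The value is $\min_P\varphi$. The Perceptron corresponds to $\varphi=\frac12\|\cdot\|^2$, which satisfies the following standing assumption for every data set.

**Assumption 1.** *The function $\varphi:\mathbb R^d\to\mathbb R$ is convex with Lipschitz gradient. It is $C^3$ near its minimizer $x^*$ over $P$, and $H=\nabla^2\varphi(x^*)$ is positive definite.*

We write $w^*=\nabla\varphi(x^*)$.

**No-regret dynamics.** Fix a step size $\eta\in(0,\infty]$. For finite $\eta$, the *response* to $y\in\mathbb R^d$ is the distribution $p_i\propto e^{-\eta\langle a_i,y\rangle}$. For $\eta=\infty$, a response is any distribution on the minimizers of $\langle a_i,y\rangle$. Round $t$ has weight $t$, and we put
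$$Z_t=\frac{t(t+1)}2,\qquad g_t=A^\top p_t,\qquad x_t=\frac1{Z_t}\sum_{s\le t}s\,g_s,\qquad \bar w_t=\frac1{Z_t}\sum_{s\le t}s\,w_s .$$
The $w$-player follows the leader, and the $p$-player uses exponential weights. The first mover uses the opponent's previous move as a hint.

> **Algorithm 1 (classifier first).** Choose $g_0\in P$. In round $t$:
> 1. Set $w_t=\nabla\varphi\big(Z_t^{-1}(\sum_{s<t}s\,g_s+t\,g_{t-1})\big)$.
> 2. Let $p_t$ be a response to $y_t=\sum_{s\le t}s\,w_s$.

> **Algorithm 2 (distribution first).** Choose $w_0\in\mathbb R^d$. In round $t$:
> 1. Let $p_t$ be a response to $y_t=\sum_{s<t}s\,w_s+t\,w_{t-1}$.
> 2. Set $w_t=\nabla\varphi(x_t)$.

Both output $\bar w_T$, with duality gap
$$\operatorname{Gap}_T=\varphi(x_T)+\varphi^*(\bar w_T)-\min_i\langle a_i,\bar w_T\rangle .$$

Take $\varphi=\frac12\|\cdot\|^2$, $\eta=1/4$, $g_0=A^\top\mathbf 1/n$ and $w_0=0$. Wang et al. (2022) show that Algorithm 1 is then the smooth Perceptron and, up to scaling, their version of the method of Ji et al. They also show that Algorithm 2 is NAG on the exponential risk with normalized steps. Changing $\eta$ multiplies the step size of these gradient methods by $4\eta$.

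For $\|a_i\|\le1$, their regret bounds for Algorithm 1 give
$$Z_T\operatorname{Gap}_T\le\frac{\log n}{\eta}+\Big(2-\frac1{2\eta}\Big)\sum_{t\le T}\|p_t-p_{t-1}\|_1^2 .$$
For $\eta>1/4$, this yields only $\operatorname{Gap}_T=O(1/T)$.

## 4 Accelerated Perceptrons with Arbitrary Step Sizes

### 4.1 A common recursion

Call $(x_t,y_t,p_t)$ a *run with parameters $(k,\omega)$* if the following holds for all large $t$. The point $x_t$ lies in $P$, the distribution $p_t$ is a response to $y_t$, and, with $g_t=A^\top p_t$,
$$\begin{aligned}
x_t&=x_{t-1}+\theta_t(g_t-x_{t-1}),\\
y_{t+1}&=y_t+\lambda_t\nabla\varphi(x_t)+\omega t\big(\nabla\varphi(x_t)-\nabla\varphi(x_{t-1})\big)+O(\varepsilon_t).
\end{aligned}\tag{1}$$
Here $\theta_t=k/t+O(t^{-2})$, $\lambda_t=t+O(1)$ and $\varepsilon_t=1/t+\|x_t-x^*\|$. The parameter $k$ sets the averaging, and $\omega$ is the amount of optimism.

**Proposition 1.** *Algorithms 1 and 2 generate runs with $k=2$ and $\omega=1$.*

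### 4.2 The cycling theorem

Our main result is proved in Appendix A.

**Theorem 2.** *Let $\eta\in(0,\infty]$, $k\ge2$ and $\omega>1/2$. Every run satisfies*
$$\max_i\langle x^*-a_i,y_t\rangle=O(1),\qquad \|x_t-x^*\|=O(1/t),\qquad \varphi(x_t)-\varphi(x^*)=O(1/t^2).$$

**Remark.** The proof views $y_t$ as a particle in a potential that is polyhedral up to a bounded error. A single round can add energy. Suppose, however, that the run keeps switching among a set $S$ of examples. Then its motion along the differences of these examples is bounded, so the energy changes in those directions telescope. In the orthogonal directions the force is constant, and optimism removes energy at a rate proportional to $\omega-1/2$. An induction on $S$ turns this into a bound on the total energy.

### 4.3 Margin maximization

**Theorem 3.** *For every $\eta\in(0,\infty]$, Algorithms 1 and 2 satisfy $\operatorname{Gap}_T=O(1/T^2)$. For $\varphi=\frac12\|\cdot\|^2$, moreover:*

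1. *If the data are separable, then $\bar\gamma(\bar w_T)\ge\gamma-O(1/T^2)$.*
2. *If $0$ is interior to $P$, then $\sum_{t\le T}t\,w_t$ is bounded.*

**Remark.** For every finite $\eta$, the margin rate cannot be improved to $o(1/T^2)$; see Appendix B.2. Also, the small-step constant $O(\log n/\gamma)$ cannot hold for all $\eta$. Let the $a_i$ be the standard basis of $\mathbb R^n$, so that $\gamma=n^{-1/2}$. Run Algorithm 2 with $\eta=\infty$ and one example per round. Then $\bar w_{n-1}$ has a zero coordinate and hence margin zero, so the constant is at least of order $\gamma^{-3}$.

### 4.4 The role of optimism

Deleting the hint $t\,w_{t-1}$ from Algorithm 2 gives a run with $\omega=0$. For $\varphi=\frac12\|\cdot\|^2$, it is the heavy-ball method
$$y_{t+1}=y_t+\tfrac{t}{t+1}(y_t-y_{t-1})+\tfrac{2t}{t+1}\,g_t .$$
For this method the errors can accumulate.

**Theorem 4.** *There are absolute constants $\eta_0,c_0>0$ with the following property. For every finite $\eta\ge\eta_0$, there are three points in the unit disk, with margin $\gamma=1/2$, on which Algorithm 2 without the hint satisfies*
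$$\bar\gamma(\bar w_T)\le\gamma-c_0/T\quad\text{for infinitely many }T.$$
*There are also three points in $\mathbb R$, with $0$ interior to their hull, on which $|\sum_{t\le T}t\,w_t|\ge c_0T$ for infinitely many $T$.*

These runs use the standard initialization and involve no ties.

## 5 Consequences for Other Problems

### 5.1 Optimistic Frank–Wolfe

For $\eta=\infty$, the vector $g_t$ is an arbitrary minimizer of $\langle\cdot,y_t\rangle$ over $P$. With $w_0=\nabla\varphi(x_0)$, Algorithm 2 is therefore the optimistic Frank–Wolfe algorithm of Martínez-Rubio and Pokutta (2025), in its follow-the-leader form and without their optional descent step. Their experiments measure progress against the lower bound
$$L_T=\min_{v\in P}\frac1{Z_T}\sum_{t\le T}t\big(\varphi(x_t)+\langle w_t,v-x_t\rangle\big).$$

**Theorem 5.** *Under Assumption 1, on every polytope and with any linear minimization oracle, this algorithm satisfies*
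$$\varphi(x_T)-\varphi(x^*)\le\operatorname{Gap}_T=O(1/T^2),\qquad \varphi(x_T)-L_T=O(\log T/T^2).$$

### 5.2 $p$-norm margins

We write $r\in[2,\infty)$ for the exponent and $r'$ for its conjugate. For separable data, the maximal margin over the unit $\ell_{r'}$ ball is $\gamma_r=\min_{x\in P}\|x\|_r$.

**Theorem 6.** *Let $\varphi=\frac12\|\cdot\|_r^2$. Suppose that the data are separable and that the maximal-margin classifier has no zero coordinate. For every $\eta\in(0,\infty]$, Algorithms 1 and 2 satisfy*
$$\frac{\min_i\langle a_i,\bar w_T\rangle}{\|\bar w_T\|_{r'}}\ge\gamma_r-O(1/T^2).$$

### 5.3 Logistic regression

Let $\mathcal L(v)=\sum_{j=1}^N\log(1+e^{-\langle c_j,v\rangle})$ for arbitrary $c_j\in\mathbb R^d$. From any starting point, NAG with constant step $\mu$ iterates
$$v_{t+1}=z_t-\mu\nabla\mathcal L(z_t),\qquad z_{t+1}=v_{t+1}+\tfrac{t-1}{t+2}(v_{t+1}-v_t).$$

**Theorem 7.** *For every $\mu>0$, $\sup_t\mathcal L(v_t)<\infty$. In particular, the iterates are bounded whenever $\mathcal L$ has bounded sublevel sets.*

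## 6 Conclusion

Accelerated Perceptrons obey a cycling theorem. It removes the step-size restriction from their $O(1/t^2)$ rate, and it fails without optimism. We leave open the range $0<\omega\le1/2$, the size of the constants, and objectives whose Hessian is singular at the solution.

## References

- F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, 2003.
- A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the Perceptron cycling theorem. *NeurIPS*, 2010.
- S. Hein and A. Zakhor. On the stability of sigma delta modulators. *IEEE Trans. Signal Process.*, 1993.
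- Z. Ji, N. Srebro and M. Telgarsky. Fast margin maximization via dual acceleration. *ICML*, 2021.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.
- J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism without regularization: constant regret in zero-sum games. arXiv:2506.16736, 2025.
- D. Martínez-Rubio and S. Pokutta. Beyond short steps in Frank–Wolfe algorithms. arXiv:2501.18773, 2025.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- J. Robinson. An iterative method of solving a game. *Ann. of Math.*, 1951.
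- K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618, 2026.
- N. Soheili and J. Peña. A smooth Perceptron algorithm. *SIAM J. Optim.*, 2012.
- A. Tyurin. From logistic regression to the Perceptron algorithm: exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.
- G. Wang, R. Hanashiro, E. Guha and J. Abernethy. On accelerated Perceptrons and beyond. arXiv:2210.09371, 2022.
- G. Wang, Z. Hu, C. Gentile, V. Muthukumar and J. Abernethy. Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544, 2023.
- E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
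- Ö. Yılmaz. Stability analysis for several second-order sigma–delta methods of coarse quantization of bandlimited functions. *Constr. Approx.*, 2002.
- R. Zhang, J. Wu, L. Lin and P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## Appendix A. Proof of Theorem 2

All times below are sufficiently large, and an interval is a set of consecutive times. For $x,x'\in P$,
$$\nabla\varphi(x')-\nabla\varphi(x)=H(x'-x)+O\big((\|x-x^*\|+\|x'-x^*\|)\,\|x'-x\|\big).\tag{2}$$
If both points are near $x^*$, this is Taylor's theorem. Otherwise it follows from the Lipschitz gradient.

Apply the map $x\mapsto H^{1/2}(x-x^*)$ to the $a_i$ and $x_t$, replace $y_t$ by $H^{-1/2}y_t$, and transform $\varphi$ accordingly. This preserves the responses, the recursion (1) and the conclusions. We may thus assume $x^*=0$ and $H=\mathrm{Id}$. Then $0\in P$, and optimality gives $\langle a_i,w^*\rangle\ge0$ for all $i$.

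Put $\psi(x)=\varphi(x)-\varphi(0)-\langle w^*,x\rangle$. Taylor's theorem and convexity give a constant $c>0$ with
$$\psi(x)\ge c\min\{\|x\|^2,\|x\|\}\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$
Hence $\psi(x)$ is comparable to $\|x\|^2$ on $P$.

### A.1 The energy

Define the velocity $u_t=t\nabla\psi(x_t)$. By (1), $x_t-x_{t-1}=\frac kt(g_t-x_{t-1})+O(t^{-2})$, so $\varepsilon_{t-1}$ and $\varepsilon_t$ are comparable. By (2), $t(\nabla\psi(x_t)-\nabla\psi(x_{t-1}))=kg_t+O(\varepsilon_t)$. Therefore
$$u_t-u_{t-1}=kg_t+O(\varepsilon_t),\qquad y_{t+1}-y_t=\lambda_tw^*+u_t+\omega kg_t+O(\varepsilon_t).\tag{4}$$

Let
$$F(y)=\max_i\langle-a_i,y\rangle,\qquad f(y)=\frac1\eta\log\sum_ie^{-\eta\langle a_i,y\rangle},$$
with $f=F$ when $\eta=\infty$. Since $0\in P$, we have $0\le F\le f\le F+\eta^{-1}\log n$. Define
$$\begin{aligned}
E_t&=f(y_t)+t^2\psi(x_t)/k,\\
D_t&=f(y_{t-1})-f(y_t)-\langle g_t,y_t-y_{t-1}\rangle,\\
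\delta_t&=\tfrac k2\|g_t\|^2-\omega k\langle g_t,g_{t-1}\rangle-D_t .
\end{aligned}$$
Since $-g_t\in\partial f(y_t)$, we have $D_t\ge0$. Thus $\delta_t\le\bar\delta$ for a constant $\bar\delta>0$. Finally, let $I=\{i:\langle a_i,w^*\rangle=0\}$, which is nonempty because $0\in P$.

**Lemma 1.** *We have $\varepsilon_t=O(t^{-1/2})$. There is $c>0$ with $p_{t,i}=O(e^{-ct^2})$ for $i\notin I$. Moreover,*
$$E_t-E_{t-1}\le\delta_t-\tfrac t3\|x_{t-1}\|^2+O(\varepsilon_t).\tag{5}$$

*Proof.* From (4) and $\langle g_t,w^*\rangle\ge0$,
$$f(y_t)-f(y_{t-1})\le-D_t-\langle g_t,u_{t-1}\rangle-\omega k\langle g_t,g_{t-1}\rangle+O(\varepsilon_t).$$
Integrating (2) from $x_{t-1}$ to $x_t$ gives
$$\tfrac{t^2}k\big(\psi(x_t)-\psi(x_{t-1})\big)=\langle u_{t-1},g_t\rangle-t\langle\nabla\psi(x_{t-1}),x_{t-1}\rangle+\tfrac k2\|g_t\|^2+O(\varepsilon_t).$$
Also $(t^2-(t-1)^2)/k\le t$, because $k\ge2$. With $\chi(x)=\langle\nabla\psi(x),x\rangle-\psi(x)$, we obtain
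$$E_t-E_{t-1}\le\delta_t-t\chi(x_{t-1})+O(\varepsilon_t).$$
Convexity gives $\chi\ge0$. Hence $E_t=O(t)$ and $\|x_t\|=O(t^{-1/2})$. Since $\chi(x)=\frac12\|x\|^2+O(\|x\|^3)$, inequality (5) follows.

Now $u_t=O(t^{1/2})$, so (4) gives $y_t=\frac{t^2}2w^*+O(t^{3/2})$. For $i\notin I$ and $j\in I$, the difference $\langle a_i-a_j,y_t\rangle$ is eventually at least a positive multiple of $t^2$. This bounds $p_{t,i}$. ∎

### A.2 The energy of a subset

For nonempty $S\subseteq I$, let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{a_i-a_j:i,j\in S\}$. Note that $\Pi_Sw^*=0$. The vector $m_S=a_i-\Pi_Sa_i$ is the same for all $i\in S$.

Define $f_S$ like $f$, using only the vectors $\Pi_Sa_i$ with $i\in S$. Put
$$E^S_t=f_S(y_t)+\frac{\|\Pi_Su_t\|^2}{2k},\qquad N_t^S=\|\Pi_Sy_t\|+\|\Pi_Su_t\|,\qquad \pi_t^S=\sum_{i\notin S}p_{t,i}.$$
A bound on $N^S_t$ bounds $|E^S_t|$. By (4), $\Pi_Su_t$ has bounded increments, and $\Pi_S(y_{t+1}-y_t)=\Pi_Su_t+O(1)$. Consequently,
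$$N^S_t\le R\ \text{ and }\ |t'-t|\le M\quad\Longrightarrow\quad N^S_{t'}\le R'(R,M).\tag{6}$$

**Lemma 2.** *For every $R$ there is $C_R>0$ such that, if $N^S_{t-1},N^S_t\le R$, then*
$$\delta_t\le E^S_t-E^S_{t-1}-k\big(\omega-\tfrac12\big)\|m_S\|^2+C_R\big(\pi^S_t+\pi^S_{t-1}+\varepsilon_t\big).$$

*Proof.* Write $\pi_t=\pi^S_t$, and let constants depend on $R$. If $\pi_t+\pi_{t-1}\ge1/2$, the claim follows from $\delta_t\le\bar\delta$ by taking $C_R$ large.

Otherwise, let $q_t$ be $p_t$ conditioned on $S$, and let $b_t=\Pi_SA^\top q_t$. Then $g_t=m_S+b_t+O(\pi_t)$, and likewise at time $t-1$. Put
$$D^S_t=f_S(y_{t-1})-f_S(y_t)-\langle b_t,y_t-y_{t-1}\rangle .$$
This is $O(1)$, since it involves the positions only through $\Pi_Sy_t$ and $\Pi_Sy_{t-1}$.

We claim that $D_t\ge(1-\pi_t)D^S_t$. For finite $\eta$, we have $\eta D_t=\mathrm{KL}(p_t\|p_{t-1})$ and $\eta D^S_t=\mathrm{KL}(q_t\|q_{t-1})$, so the claim follows from the chain rule. For $\eta=\infty$,
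$$D_t=\sum_ip_{t,i}\Big(\langle a_i,y_{t-1}\rangle-\min_j\langle a_j,y_{t-1}\rangle\Big).$$
Restricting the sum and the minimum to $S$ cannot increase this expression, and gives $(1-\pi_t)D^S_t$.

Since $m_S$ is orthogonal to $b_t$ and $b_{t-1}$, it follows that
$$\delta_t\le\tfrac k2\|b_t\|^2-\omega k\langle b_t,b_{t-1}\rangle-D^S_t-k\big(\omega-\tfrac12\big)\|m_S\|^2+O(\pi_t+\pi_{t-1}).$$
By (4), the following identities hold up to errors $O(\pi_t+\pi_{t-1}+\varepsilon_t)$:
$$\begin{aligned}
f_S(y_t)-f_S(y_{t-1})&=-D^S_t-\langle b_t,u_{t-1}\rangle-\omega k\langle b_t,b_{t-1}\rangle,\\
\tfrac1{2k}\big(\|\Pi_Su_t\|^2-\|\Pi_Su_{t-1}\|^2\big)&=\langle b_t,u_{t-1}\rangle+\tfrac k2\|b_t\|^2 .
\end{aligned}$$
Add them and substitute into the bound on $\delta_t$. ∎

Call an interval *$(S,\kappa)$-full* if each $j\in S$ has $p_{t,j}>\kappa$ at some time in it.

**Lemma 3.** *For every $\kappa\in(0,1)$ and every $\ell$, there is $R$ with the following property. If an interval of length $\ell$ contains three disjoint $(S,\kappa)$-full intervals, then $N^S_t\le R$ on it and at the preceding time.*

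*Proof.* Fix $i,j\in S$ and put $\xi_t=\langle a_i-a_j,y_t\rangle$. Let $\tau=\eta^{-1}\log(1/\kappa)$, which is zero for $\eta=\infty$. If $p_{t,i}>\kappa$ then $\xi_t\le\tau$, and if $p_{t,j}>\kappa$ then $\xi_t\ge-\tau$. So the interval contains times $t_1<t_2<t_3$ with
$$\xi_{t_1}\le\tau,\qquad \xi_{t_2}\ge-\tau,\qquad \xi_{t_3}\le\tau .$$

By (4), $\xi$ has bounded second differences. On the interval it is therefore within $O(\ell^2)$ of an affine function $L$. For a constant $C=C(\kappa,\ell)$, we have $L(t_1),L(t_3)\le C$ and $L(t_2)\ge-C$. Thus $|L(t_2)|\le C$, and the slope of $L$ is at most $2C$ in absolute value.

Hence $\xi$ is bounded on the interval. Doing this for all pairs bounds $\Pi_Sy_t$ there. Two consecutive positions bound $\Pi_Su_t$ by (4), and (6) finishes the proof. ∎

### A.3 Dissipation

Call a time $t$ *$B$-calm* if $F(y_t)\le B$ and $F(y_{t+1})\le B$. Put
$$\sigma=k\big(\omega-\tfrac12\big)\min\{\|m_S\|^2:\emptyset\ne S\subseteq I,\ m_S\ne0\}>0,$$
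where an empty minimum is read as $1$.

**Lemma 4.** *There are $B,C_0,t_0$ such that every interval $\mathcal T\subset[t_0,\infty)$ with no $B$-calm time satisfies*
$$\sum_{t\in\mathcal T}\delta_t\le C_0-\tfrac\sigma2|\mathcal T| .$$

*Proof.* Write $\Gamma(\mathcal T)=\sum_{t\in\mathcal T}(\delta_t+\sigma)$. We prove the following for all $S\subseteq I$, by induction on $|S|$.

> **Claim.** For every $\zeta>0$ there are $\kappa\in(0,1/n)$ and $B,C,t_0\ge0$ such that $\Gamma(\mathcal T)\le C+\zeta|\mathcal T|$ for every interval $\mathcal T\subset[t_0,\infty)$ that has no $B$-calm time and on which $p_{t,i}\le\kappa$ for all $i\notin S$.

The lemma is the case $S=I$ and $\zeta=\sigma/2$, because Lemma 1 makes the last condition automatic. For $S=\emptyset$, only the empty interval qualifies.

Let $S\ne\emptyset$. Choose constants $\kappa_1,B_1,C_1,t_1$ that work with $\zeta/4$ for every set $S\setminus\{j\}$, $j\in S$. Our constants will satisfy $\kappa\le\kappa_1$, $B\ge B_1$ and $t_0\ge t_1$. Below, "full" means $(S,\kappa_1)$-full. By induction, a subinterval $\mathcal T'$ that is not full satisfies $\Gamma(\mathcal T')\le C_1+\zeta|\mathcal T'|/4$.

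Choose $\ell\ge3$ with $3C_1+2(\bar\delta+\sigma)\le\zeta\ell/4$. Cut $\mathcal T$ into blocks of length $\ell$ and a shorter remainder. The remainder contributes at most $\ell(\bar\delta+\sigma)$. Call a block *mixed* if it contains three disjoint full intervals.

From an unmixed block, repeatedly remove the shortest full prefix. This can be done at most twice. So the block consists of at most three intervals that are not full and at most two single times, and
$$\Gamma(\text{block})\le\zeta\ell/2 .\tag{7}$$
On a mixed block and at the preceding time, Lemma 3 gives $N^S_t\le R_1$, where $R_1$ is determined by $\kappa_1$ and $\ell$.

*Case 1: $m_S=0$.* At any $t\in\mathcal T$, an index $i$ of largest weight has $p_{t,i}\ge1/n>\kappa$, so it lies in $S$. It also minimizes $\langle a_i,y_t\rangle$. Since $a_i=\Pi_Sa_i$, we get $F(y_t)\le R_1\max_j\|a_j\|$ throughout any mixed block. Take $B$ at least this large. A mixed block would then contain a $B$-calm time. So there are no mixed blocks, and (7) proves the claim.

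*Case 2: $m_S\ne0$.* Let $Q>0$ bound $|E^S_t|$ when $N^S_t\le R_1$, and choose $M\ge8Q/\zeta$. Merge two successive mixed blocks, together with the times between them, whenever fewer than $M$ times separate them. This produces at most $1+|\mathcal T|/M$ intervals, which we call clusters. Each begins and ends with a mixed block.

By (6), $N^S_t\le R_2$ on each cluster and at the preceding time, with $R_2$ independent of $\kappa$. Now choose $\kappa$ and $t_0$ so that $C_{R_2}(2n\kappa+\varepsilon_t)\le\zeta/2$ for $t\ge t_0$. Summing Lemma 2 over a cluster $\mathcal C$ gives
$$\Gamma(\mathcal C)\le2Q+\zeta|\mathcal C|/2 .$$
If $\mathcal C$ starts at the first time of $\mathcal T$, we must add $C_{R_2}$, because $\pi^S_{t-1}$ is uncontrolled there. All blocks outside the clusters satisfy (7). Altogether,
$$\Gamma(\mathcal T)\le\tfrac\zeta2|\mathcal T|+2Q\Big(1+\frac{|\mathcal T|}M\Big)+C_{R_2}+\ell(\bar\delta+\sigma)\le C+\zeta|\mathcal T| .\qquad∎$$

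### A.4 Completing the proof

Fix $B$ and $C_0$ from Lemma 4, and say "calm" for "$B$-calm". For large $t$, the error term in (5) is at most $\sigma/2$. Thus, for large $s$,
$$E_T\le E_s+C_0\quad\text{whenever }(s,T]\text{ contains no calm time.}\tag{8}$$
It remains to bound $E_t$ at calm times. By (8) and (5), it is bounded at the first calm time after any fixed starting time.

Let $J$ index the points $a_i$ in the smallest face of $P$ that contains $0$. Then $J\subseteq I$ and $m_J=0$. The origin is in the relative interior of this face, so $F(y)\ge c\|\Pi_Jy\|$ for some $c>0$. By (4), $N^J_t$ is therefore bounded at calm times. Let $Q$ bound $|E^J_t|$ at those times.

Every face of a polytope is exposed. So there is a vector $\nu$ with $\langle a_i,\nu\rangle=0$ for $i\in J$ and $\langle a_i,\nu\rangle\ge1$ otherwise. Then $\langle g_t,\nu\rangle\ge\pi^J_t$, and (4) gives
$$\tfrac1k\langle u_t-u_{t-2},\nu\rangle\ge\pi^J_t+\pi^J_{t-1}-O(\varepsilon_t).\tag{9}$$

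Choose $M$ with $\sigma M/4\ge C_0+\bar\delta+\sigma+2Q$. By (6), there is $R$ such that $N^J_t\le R$ within distance $M$ of any calm time. Define
$$W_t=E_t-E^J_t-\frac{C_R}k\langle u_t+u_{t-1},\nu\rangle .$$
Since $\|u_t\|+\|u_{t-1}\|=O(1+\sqrt{E_t})$, at calm times we have
$$|W_t-E_t|=O\big(1+\sqrt{E_t}\big).\tag{10}$$
Let $s<s'$ be consecutive calm times. The sums below run over $s<t\le s'$.

*Suppose $s'-s\ge M$.* Lemma 4 on $(s,s')$ and the bound $\delta_{s'}\le\bar\delta$ give
$$\sum\delta_t\le-2Q-\tfrac\sigma4(s'-s)\le E^J_{s'}-E^J_s-\tfrac\sigma4(s'-s).$$
By (5) and (9), $W_{s'}-W_s\le\sum(O(\varepsilon_t)-\sigma/4)$. This is at most $0$ for large $s$.

*Suppose $s'-s<M$.* Lemma 2 applies with $S=J$ at every step. Its terms $\pi^J_t+\pi^J_{t-1}$ are absorbed by (9). Writing $V_t=t\|x_{t-1}\|$, we get from (5) that
$$W_{s'}-W_s\le\sum\Big(O(\varepsilon_t)-\tfrac t3\|x_{t-1}\|^2\Big)\le\sum\frac{C(1+V_t)-V_t^2/3}{t}.$$
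So either $W_{s'}\le W_s$, or some $V_t$ in the sum is below a fixed constant. In the second case $s'\|x_{s'}\|=O(1)$, because $V_t$ has bounded increments and $s'-s<M$. As $s'$ is calm, $E_{s'}$ and $W_{s'}$ are then $O(1)$.

Thus $W_t$ is bounded above along calm times. By (10) so is $E_t$, and (8) extends this to all times. Hence $F(y_t)=O(1)$ and $\|x_t\|=O(1/t)$.

Finally, Lemma 1 gives $\langle w^*,x_t\rangle=(1-\theta_t)\langle w^*,x_{t-1}\rangle+O(e^{-ct^2})$. The product of the factors $1-\theta_s$, from a fixed large time up to $t$, is comparable to $t^{-k}$. So $\langle w^*,x_t\rangle=O(t^{-k})$, and
$$\varphi(x_t)-\varphi(0)=\langle w^*,x_t\rangle+\psi(x_t)=O(t^{-2}).\qquad∎$$

## Appendix B. Proofs for Section 4

We return to the original coordinates.

### B.1 Proof of Proposition 1

Both algorithms have $\theta_t=2/(t+1)$. In Algorithm 2,
$$y_{t+1}-y_t=(t+1)w_t+t(w_t-w_{t-1}),$$
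which is (1) with $\omega=1$.

In Algorithm 1, $y_{t+1}-y_t=(t+1)\nabla\varphi(\tilde x_t)$, where
$$\tilde x_t=x_t+\tfrac2{t+2}(g_t-x_t)=x_t+\tfrac{t-1}{t+2}(x_t-x_{t-1}).$$
By (2), both $(t+1)(\nabla\varphi(\tilde x_t)-\nabla\varphi(x_t))$ and $t(\nabla\varphi(x_t)-\nabla\varphi(x_{t-1}))$ equal $tH(x_t-x_{t-1})+O(\varepsilon_t)$. This gives (1) with $\lambda_t=t+1$ and $\omega=1$. ∎

### B.2 Proof of Theorem 3

Let $\Psi(w)=\varphi(x^*)+\varphi^*(w)-\langle x^*,w\rangle$. Then
$$\operatorname{Gap}_T=\big(\varphi(x_T)-\varphi(x^*)\big)+\Psi(\bar w_T)+\max_i\langle x^*-a_i,\bar w_T\rangle .\tag{11}$$
The first term is $O(T^{-2})$ by Theorem 2. So is the last, because $Z_T\bar w_T=y_T+O(1)$ in both algorithms.

For the middle term, write
$$\Psi(w)=\sup_x\Big\{\langle w-w^*,x-x^*\rangle-\big(\varphi(x)-\varphi(x^*)-\langle w^*,x-x^*\rangle\big)\Big\}.$$
By (3), $\Psi(w)=O(\|w-w^*\|^2)$ near $w^*$. Theorem 2 gives $\|w_t-w^*\|=O(1/t)$, and hence $\|\bar w_T-w^*\|=O(1/T)$. This proves the bound on the gap.

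Now let $\varphi=\frac12\|\cdot\|^2$. For separable data, $\varphi(x_T)\ge\gamma^2/2$, so
$$\operatorname{Gap}_T\ge\tfrac12\gamma^2+\tfrac12\|\bar w_T\|^2-\min_i\langle a_i,\bar w_T\rangle\ge\gamma\|\bar w_T\|-\min_i\langle a_i,\bar w_T\rangle .\tag{12}$$
Dividing by $\|\bar w_T\|$, which tends to $\gamma$, gives part 1.

If $0$ is interior to $P$, then $x^*=0$ and $\max_i\langle-a_i,y\rangle\ge c\|y\|$ for some $c>0$. Theorem 2 then bounds $y_T$, which gives part 2. ∎

**Sharpness.** Let $\eta$ be finite, and take $a_1=a_2=\frac12(1,1)$ and $a_3=\frac12(1,-1)$. Write $\bar w_T=(\frac12,U_T/Z_T)$. Then $\gamma-\bar\gamma(\bar w_T)\ge|U_T|/Z_T$. Suppose $U_T\to0$. In either algorithm, the second coordinate of $y_t$ then tends to $0$. So the second coordinates of $g_t$ and $x_t$ tend to $1/6$. This contradicts $x_t\to(\frac12,0)$.

### B.3 Proof of Theorem 4

Take the points $\frac12(1,1)$, $\frac12(1,-1)$ and $\frac12(1,\vartheta)$, with $|\vartheta|\le1/2$ to be chosen. Let $Y_t$ be twice the second coordinate of $y_t$, and let $\beta=\eta/4$. The run is
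$$Y_1=0,\qquad Y_{t+1}-Y_t=\frac2{t+1}\sum_{s\le t}s\,h_s,\tag{13}$$
where $h_t=h(Y_t)$ and
$$h(Y)=\frac{e^{-\beta Y}-e^{\beta Y}+\vartheta e^{-\beta\vartheta Y}}{e^{-\beta Y}+e^{\beta Y}+e^{-\beta\vartheta Y}} .$$
In particular, $Y_2=\vartheta/3$ and $|h(Y)+\operatorname{sign}Y|\le4e^{-\beta|Y|/2}$. We use a standard shooting argument to make $Y_t$ nearly vanish at prescribed times.

**An auxiliary run.** For a small absolute constant $c>0$, put
$$t_1=1,\qquad \ell_j=\lceil c\sqrt{t_j}\rceil,\qquad t_{j+1}=t_j+\ell_j,\qquad \varsigma_j=(-1)^j .$$
Then $t_2=2$ and $\ell_j-\ell_{j-1}\in\{0,1\}$. If $\ell_j\ge2$, then $\ell_j^2/t_j\le4c^2$.

Define an auxiliary run by (13), with $h_{t_j}=h(Y_{t_j})$ and
$$h_t=h\big(\varsigma_j\max\{\varsigma_jY_t,\ \ell_j/8\}\big)\qquad(t_j<t<t_{j+1}).\tag{14}$$
Each $Y_t$ is continuous in $\vartheta$. For all sufficiently large $\beta$, uniformly in $j$ and $\vartheta$,
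$$\sum_{t_j<t<t_{j+1}}|h_t+\varsigma_j|\le4\ell_je^{-\beta\ell_j/16}\le0.01,\qquad \mp h(\pm0.05)\ge0.9 .\tag{15}$$

**A three-term relation.** Put $\tau_t=\sum_{s=2}^t2/s$, and interpolate the points $(\tau_t,Y_t)$ linearly. By (13), the slope jumps by $t\,h_t$ at $\tau_t$.

For $j\ge2$, let $\Lambda_j$ be the tent function with support $[\tau_{t_{j-1}},\tau_{t_{j+1}}]$ and value $1$ at $\tau_{t_j}$. Let $L_j^\pm=t_j|\tau_{t_{j\pm1}}-\tau_{t_j}|\ge1$. Summation by parts gives
$$\frac{Y_{t_{j+1}}-Y_{t_j}}{L_j^+}-\frac{Y_{t_j}-Y_{t_{j-1}}}{L_j^-}=h(Y_{t_j})+\rho_j,\qquad \rho_j=\sum_{t\ne t_j}\Lambda_j(\tau_t)\frac t{t_j}h_t .\tag{16}$$

If $\ell_j=1$, then $\rho_j=0$. Otherwise, on $[t_{j-1},t_{j+1}]$, both $t/t_j$ and $\frac{t_j}2(\tau_{t+1}-\tau_t)$ are $1+O(\ell_j/t_j)$, with absolute constants. The weights $\Lambda_j(\tau_t)t/t_j$ therefore sum to $\frac12(\ell_{j-1}-1)+O(c^2)$ to the left of $t_j$, and to $\frac12(\ell_j-1)+O(c^2)$ to its right. By (15), $h_t$ is close to $\varsigma_j$ on the left and to $-\varsigma_j$ on the right. For small $c$, it follows that
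$$|\rho_j|\le\tfrac12+O(c^2)+0.04\le0.6 .$$

**Choosing $\vartheta$.** Suppose $|Y_{t_{j-1}}|\le0.05$ and $Y_{t_j}=\pm0.05$. Then (15) and (16) give
$$\mp Y_{t_{j+1}}\ge(0.9-0.6-0.1)-0.05>0.05 .$$
Start with $\Theta_2=[-0.15,0.15]$, which $\vartheta\mapsto Y_{t_2}$ maps onto $[-0.05,0.05]$. By the last display and the intermediate value theorem, we can inductively choose closed intervals $\Theta_{j+1}\subseteq\Theta_j$ that $\vartheta\mapsto Y_{t_{j+1}}$ maps onto $[-0.05,0.05]$. Fix $\vartheta$ in their intersection. Then $|Y_{t_j}|\le0.05$ for all $j$.

**The auxiliary run is the true run.** Let $t_j<t<t_{j+1}$. By (15), the slope of $\varsigma_jY$ drops by at least $0.99s$ at $\tau_s$, for each $s\in(t_j,t_{j+1})$. Hence
$$\varsigma_jY_t\ge-0.05+0.99\sum_{t_j<s<t_{j+1}}s\,\frac{(\tau_{\min(s,t)}-\tau_{t_j})(\tau_{t_{j+1}}-\tau_{\max(s,t)})}{\tau_{t_{j+1}}-\tau_{t_j}} .$$
The sum equals $(1+O(c^2))(t-t_j)(t_{j+1}-t)$. For small $c$, we conclude that
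$$\varsigma_jY_t\ge\tfrac12(t-t_j)(t_{j+1}-t)\ge\ell_j/4 .$$
So (14) reduces to $h_t=h(Y_t)$, and the two runs coincide.

For large $j$, at the middle of $[t_j,t_{j+1}]$, the same inequality gives $|Y_t|\ge\ell_j^2/9\ge c^2t/10$. The output is $\bar w_T=\big(\frac12,\frac{Y_{T+1}}{2Z_T}\big)\in P$, so
$$\bar\gamma(\bar w_T)\le\frac12-\frac{|Y_{T+1}|}{2Z_T}.$$
This proves the first statement. Deleting the first coordinate of the data leaves (13) unchanged, which proves the second. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5

Take the $a_i$ to be the vertices of the polytope. The first bound follows from weak duality and Theorem 3.

Since $\varphi(x_t)-\langle w_t,x_t\rangle=-\varphi^*(w_t)$, the quantity $\varphi(x_T)-L_T$ equals the right side of (11) with $\Psi(\bar w_T)$ replaced by $Z_T^{-1}\sum_{t\le T}t\,\Psi(w_t)$. As $\Psi(w_t)=O(t^{-2})$, this term is $O(\log T/T^2)$. ∎

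### C.2 Proof of Theorem 6

For $r\ge2$, the function $\varphi$ has a Lipschitz gradient. The maximal-margin classifier is a positive multiple of $w^*$, and $w^*$ has the same support as $x^*$. So $x^*$ has no zero coordinate, and $N=\|\cdot\|_r$ is smooth near it.

At $x^*$, the Hessian $\nabla^2N$ is positive semidefinite with kernel $\operatorname{span}(x^*)$, by the equality case of Cauchy–Schwarz. Since $\langle\nabla N(x^*),x^*\rangle\ne0$, the matrix $H=\nabla N\nabla N^\top+N\nabla^2N$ is positive definite. Thus Assumption 1 holds, and $\operatorname{Gap}_T=O(T^{-2})$.

Finally, $\varphi^*=\frac12\|\cdot\|_{r'}^2$. Inequality (12) therefore holds with $\gamma_r$ and $\|\bar w_T\|_{r'}$, and the latter tends to $\gamma_r>0$. ∎

### C.3 Proof of Theorem 7

For $K\subseteq\{1,\dots,N\}$, put $a_K=\sum_{j\in K}c_j$. Then $\mathcal L(v)=\log\sum_Ke^{-\langle a_K,v\rangle}$. Use these $2^N$ points as data, with $\varphi=\frac12\|\cdot\|^2$. Since $a_\emptyset=0$, we have $x^*=0$. Put
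$$\eta=\frac\mu4,\qquad y_t=\frac{4z_t}\mu,\qquad x_t=\frac{4(v_{t+1}-v_t)}{\mu(t+2)} .$$
The response to $y_t$ has $g_t=-\nabla\mathcal L(z_t)$. For $t\ge2$, substitution gives
$$x_t=\tfrac{t-2}{t+2}x_{t-1}+\tfrac4{t+2}g_t,\qquad y_{t+1}-y_t=(t+3)x_t+(t-2)(x_t-x_{t-1}).$$
In particular $x_2=g_2$, so $x_t\in P$ for all $t\ge2$. This is a run with $k=4$ and $\omega=1$. By Theorem 2,
$$\mathcal L(z_t)\le N\log2+\max_K\langle-a_K,z_t\rangle=O(1).$$
Since $\mathcal L$ is Lipschitz and $v_{t+1}-z_t=\mu g_t$ is bounded, $\mathcal L(v_t)=O(1)$ as well. ∎
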